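# The Optimal Convergence Order of Distributed Newton Methods over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a solution, Newton's method doubles the number of correct digits in every communication round. We determine how much of this speed survives packet loss, in the worst case over $m\ge2$ smooth, strongly convex local losses with Lipschitz Hessians. To every network and loss pattern we attach an integer, its *depth*. A look-ahead Newton method, **LA-New**, started near the solution, doubles its digits once per unit of depth. No protocol with bounded packets can exceed this number of doublings by more than a doubly logarithmic additive term, whatever coding, feedback and local computation it uses.

For a parameter server whose uplinks lose packets independently with probability $p$, we obtain two sharp laws. For fixed $m$ and dimension, and over a wide range of packet sizes, the optimal order of convergence is exactly $2^{1/h}$, with an explicit $h\approx\ln m/\ln(1/p)$. For $m\to\infty$, with fixed dimension, small local gradients and packets of $m^{o(1)}$ but more than logarithmically many bits, we find the optimal error exponent on the time scale $\log m$. It is piecewise linear with jumps.

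## 1 Introduction

Distributed machine learning (DML) solves problems of the form

$$\min_{w\in\mathbb R^d} f(w):=\frac1m\sum_{i=1}^m f_i(w),\tag{1}$$

where only client $i$ knows $f_i$. Second-order methods are attractive here because they need few rounds: on a reliable network, about $\log_2\log_2(1/\varepsilon)$ rounds reach accuracy $\varepsilon$ from a good starting point.

Wen, Liu, and Xu (2024) asked whether this advantage can be kept when uplinks drop packets. They proposed RED-New and stated a linear-quadratic bound, whose linear term dominates near the solution. They left open how forward error correction (FEC) trades traffic against rounds. Two obstacles stand in the way of a complete answer.

- **One silent client is enough.** Doubling the digits needs fresh information from every client. Estimating the missing terms helps only up to a limited accuracy.
- **Coding must be ruled out.** A client can send redundant or speculative information about points that nobody has queried yet. Oracle lower bounds do not cover such protocols.

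We therefore ask: *What is the fastest convergence that any protocol can achieve over an unreliable network?*

We answer this for the local phase of smooth, strongly convex problems with Lipschitz Hessians, counting rounds and not local computation. Put $K=\ln m/\ln(1/p)$. Our contributions are the following.

- **A law for every loss pattern.** With packets of $B$ bits, at most $\ell+O(\log\log(mBT))$ digit doublings are possible in $T$ steps, where $\ell$ is the depth of the pattern. LA-New achieves $\ell$ doublings when packets can hold its quadratic models (Theorem 1). Bursty losses, lossy downlinks and decentralized networks are all covered.
- **The exact order under independent uplink loss.** For fixed $m,p,d$ and packets of, say, polylogarithmically many and at least $\log_2(1/\varepsilon)$ bits, the optimal number of rounds is $(1+o(1))\,h(m,p)\log_2\log_2(1/\varepsilon)$, with $h\ge K$ explicit (Theorem 2). Sending $c$ coded packets per round replaces $p$ by $p^c$ and gains nothing more (Corollary 1). This settles the FEC trade-off in that regime.
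- **The optimal error curve of large networks.** For small local gradients and $\log m\ll B\le m^{o(1)}$, the best error after $(D+s)K$ rounds, with $D$ a fixed integer and $0<s<1$, is $m^{1-2^{D-1}(3+s)+o(1)}$ (Theorem 3).

Section 2 reviews earlier work and Section 3 describes the model and the algorithm. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

### Distributed Second-order Methods

DANE (Shamir, Srebro, and Zhang 2014) and GIANT (Wang et al. 2018) exchange vectors and obtain linear rates from the similarity of local Hessians. Storing one quadratic model per summand is the idea of the incremental Newton method (Rodomanov and Kropotov 2016), which is superlinear under a cyclic order. Under random participation, local linear rates were proved by Kovalev, Mishchenko, and Richtárik (2019), Safaryan et al. (2022) and Islamov et al. (2022). We use the same memory, and in the first rounds we combine it with the SAGA estimator (Defazio, Bach, and Lacoste-Julien 2014). Counting epochs in which every node is heard is classical for asynchronous iterations (Bertsekas and Tsitsiklis 1989).

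The global oracle complexity of convex second-order finite sums is now nearly settled (Tsedenov and Kovalev 2026; Zhang et al. 2026). Those bounds are polynomial in $1/\varepsilon$ and do not describe the quadratic phase. For that phase, $\Omega(\log\log(1/\varepsilon))$ oracle calls are necessary (Nemirovski and Yudin 1983; Arjevani, Shamir, and Shiff 2019), but these results involve neither losses nor general messages. The multi-round communication bounds of Arjevani and Shamir (2015) restrict what machines may compute. Ours do not.

### DML over Unreliable Networks

First-order training with dropped packets was analysed by Yu et al. (2019), and a Newton consensus method over lossy links by Carli et al. (2017).

RED-New rescales the surviving gradients and keeps no memory, so the optimum need not be a fixed point. Suppose half of the clients hold $(w-1)^2/2$ and half hold $(w+1)^2/2$. The rescaled gradient at $w^*=0$ is nonzero unless both halves deliver equally many packets. Its stated contraction therefore needs a further hypothesis on the local gradients. We will see that rescaling attains the optimal error exponent in the first rounds when it is applied to *changes* of stored models.

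The closest lower bound comes from interactive coding. Braverman et al. (2016) showed that a pointer-chasing task on a noisy star suffers a slowdown of order $\log m/\log\log m$. We borrow their idea of making every pointer depend on all parties, together with the round-elimination method of Nisan and Wigderson (1993). What is new here is a smooth, nearly quadratic objective that forces this structure on every protocol, and matching bounds with exact constants.

## 3 Algorithm Description

### Problem Description

**Model of packet loss.** The nodes are the clients $1,\dots,m$ and a server $0$ that holds no data. In each step $t=1,2,\dots$ every node emits a packet. The *loss pattern* specifies which nodes receive it, and is independent of the objective and of the protocol's randomness.

Write $(v,t)$ for the state of node $v$ after step $t$. The causal order $\preceq$ is generated by $(v,t-1)\preceq(v,t)$, and by $(u,t-1)\preceq(v,t)$ whenever $v$ receives $u$'s packet in step $t$.

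In the *parameter-server (PS) network* of Wen, Liu, and Xu, a *round* has two steps. First, each client's packet reaches the server independently with probability $q=1-p\in(0,1)$. Then the server's packet reaches all clients.

**Protocols.** A packet is any function of the sender's local loss, of what the sender has received, and of shared randomness. Client packets have $B$ bits, and server packets are unlimited. Our lower bounds hold even if all nodes know the loss pattern in advance.

**Depth.** Fix a state $(v,t)$. For each client $j\ne v$, let $s_j<t$ be the last time with $(j,s_j)\preceq(v,t)$. Define

$$\ell(v,t)=\begin{cases}0&\text{if some }s_j\text{ does not exist},\\ 1+\min_{j\ne v}\ell(j,s_j)&\text{otherwise.}\end{cases}\tag{2}$$

### LA-New Algorithm

**Model transmission.** The *model* of client $j$ at a point $y$ is the affine map

$$g_j(w)=\nabla f_j(y)+\nabla^2f_j(y)(w-y)=b+Aw.$$

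For a precision $\xi$, it is rounded to $\hat b+\hat Aw$ with $\|\hat b-b\|\le\xi/2$ and $A\preceq\hat A\preceq A+\frac\xi2I$. To do this, round the entries to multiples of $\xi/(4d)$ and add $\frac\xi4I$ to the matrix. From now on $g_j$ denotes the rounded model.

**Look-ahead update.** Node $v$ takes as its estimate $w_v$ the solution of

$$\nabla f_v(w)+\sum_{j\ne v}g_j(w)=0,\qquad \nabla f_0:=0.\tag{3}$$

A client uses its own loss exactly. Hence the last client that everyone is waiting for is already one Newton step ahead, and its packet counts towards two steps.

> **Algorithm 1: LA-New**
>
> **input:** precision $\xi$. Each node keeps a table of the newest model it has seen from every other client.
>
> **for** each step, at every node $v$ in parallel **do**
> 1. Set $w_v=0$ if the table is incomplete. Otherwise solve (3).
> 2. If $v$ is a client, form its time-stamped model at $w_v$.
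> 3. Emit this model and the table, and merge the received models into the table.

In the PS network a client sends only its own model. The server broadcasts the sum of its table and a list of the clients it heard.

**Rescaled start.** For large PS networks we use a variant, LA-New-R. Tables start with the placeholder $g_i^0(w)=w$, and $u^0=0$. In round $t\le K$, every client sends its model $\tilde g_i^t$ at $u^{t-1}$. Let $\mathbb I_{i,t}$ indicate delivery, and let $g_i^{t-1}$ be the stored model. The server finds the root of

$$\widehat G^t=\frac1m\sum_{i=1}^m\Big[g_i^{t-1}+\frac{\mathbb I_{i,t}}q\big(\tilde g_i^t-g_i^{t-1}\big)\Big]\tag{4}$$

and projects it onto the ball $\|w\|\le r$, with $r$ as in Assumption 2 below. The result $u^t$ becomes the estimate of every node, and the delivered models are stored. After rounds $t>K$, estimates are computed by (3).

## 4 Convergence Analysis

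We write $\|\cdot\|$ for the Euclidean and spectral norms, and $w^*$ for the minimizer of (1). Throughout, $m\ge2$.

**Assumption 1.** *Each $f_i$ satisfies $I\preceq\nabla^2f_i\preceq\kappa I$, where $\kappa\ge3$, and $\nabla^2f_i$ is $2$-Lipschitz.*

**Assumption 2.** *$\|w^*\|\le r\le1/8$, and $\|\nabla f_i(w^*)\|\le G$ for all $i$, where $G\ge r$.*

*Remark 1.* The constants $1$ and $2$ are a normalization. For $\mu$-strongly convex losses with $L$-Lipschitz Hessians, measure distances in units of $2\mu/L$ and rescale the losses. An *instance* means a problem that satisfies both assumptions.

**Lemma 1.** *Let $\rho_j=g_j(w^*)-\nabla f_j(w^*)$. A model formed at $y$ has $\|\rho_j\|\le\|y-w^*\|^2+\xi$. The solution of (3) satisfies $\|w_v-w^*\|\le\frac1m\sum_{j\ne v}\|\rho_j\|$.*

**Theorem 1 (every loss pattern).**

*(a) Let $\xi\le1/8$. On every instance and every pattern, the estimate of LA-New at $(v,T)$ satisfies*

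$$\|w_v-w^*\|\le r^{2^{\ell(v,T)}}+2\xi .$$

*Each model occupies $O(d^2\log(d(\kappa+G)/\xi))$ bits.*

*(b) Let $B,T\ge1$, $D\ge0$, $\delta\in(0,1)$ and $\Gamma=1536\,BT(D+1)^5/\delta^4$. In every dimension there is a distribution over instances, not depending on the pattern, with the following property. For every protocol with $B$-bit packets and every pattern with $\ell(v,T)\le D$, the output $\hat w$ of node $v$ after step $T$ satisfies*

$$\|\hat w-w^*\|>\Big(\frac r{m^2\Gamma^2}\Big)^{2^D}$$

*with probability at least $1-\delta$.*

Taking $D=\ell(v,T)$, the best possible value of $\log_2\log_2(1/\text{error})$ is at most $\ell(v,T)+O(\log\log(mBT/(r\delta)))$. The hard losses are quadratic in all but one coordinate and have nearly equal Hessians.

For the PS network, let $T^*(\varepsilon)$ be the least number of rounds in which some protocol gives the server an error of at most $\varepsilon$, with probability at least $1/2$, on every instance. Define

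$$H_u=\sum_{t\ge0}\big(1-(1-p^t)^u\big),\qquad \pi_u=uq\sum_{t\ge0}p^t(1-p^t)^{u-1},$$

with $0^0=1$. Here $H_u$ is the mean time to hear from $u$ clients, and $\pi_u$ is the probability that exactly one of them is last.

**Theorem 2 (optimal order).** *Fix $m,p,d,\kappa,r,G$ and let $\varepsilon\to0$. Suppose $B\ge\log_2(1/\varepsilon)$ and $\log B\le(\log(1/\varepsilon))^{o(1)}$. Then*

$$T^*(\varepsilon)=(1+o(1))\,h(m,p)\,\log_2\log_2\frac1\varepsilon,\qquad h(m,p)=\frac{\pi_mH_{m-1}+(1-\pi_{m-1})H_m}{\pi_m+1-\pi_{m-1}}.$$

*Moreover, $K\le H_{m-1}\le h<H_m\le K+1+1/\ln(1/p)$.*

The optimal order of convergence per round is therefore $2^{1/h}$. Newton's method with retransmission takes $H_m$ rounds per step. It is never exactly optimal, but for large $m$ no protocol does noticeably better.

The range of $B$ includes packets of $O(d)$ numbers at the target precision. With packets that short, our protocol spends additional rounds at the end. Their expected number grows with $d$ but is bounded as $\varepsilon\to0$.

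**Corollary 1 (forward error correction).** *In the setting of Theorem 2, let each client send a fixed number $c$ of arbitrarily coded packets per round, each lost independently. Then $T^*(\varepsilon)=(1+o(1))\,h(m,p^c)\log_2\log_2(1/\varepsilon)$.*

Since $c\,h(m,p^c)\ge K$, each doubling costs at least $K$ packet slots per client, however they are divided into rounds.

**Corollary 2 (other networks).** *Fix $m,d,\kappa,r,G$, and suppose $\ell(v,T)/T\to\gamma>0$ in probability. Let packets hold $m$ time-stamped models of precision $\varepsilon/4$, with $\log B\le(\log(1/\varepsilon))^{o(1)}$. Then the optimal number of steps for node $v$ is $(1+o(1))\gamma^{-1}\log_2\log_2(1/\varepsilon)$. If the clients form a reliable undirected graph of diameter $\Delta$, then $\gamma=1/\Delta$.*

Theorem 2 concerns accuracies far beyond $1/m$. The next result covers accuracies polynomial in $1/m$.

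**Theorem 3 (large networks).** *In the PS network, fix $p,d,\kappa$ and $G=r\le q/16$. Fix an integer $D\ge0$ and $s\in(0,1)$. Let $m\to\infty$ with $B=m^{o(1)}$ and $B/\ln m\to\infty$. Put*

$$T=\lfloor(D+s)K\rfloor,\qquad a=2^{D-1}(3+s)-1 .$$

*For every $\gamma>0$, the following hold after $T$ rounds with probability tending to one.*

*(a) The server's error in LA-New-R is at most $m^{-a+\gamma}$, uniformly over instances.*

*(b) Every protocol has error greater than $m^{-a-\gamma}$ on some instance.*

Up to factors $m^{o(1)}$, the optimal method passes through three regimes. It reaches error $m^{-1/2}$ in $o(K)$ rounds. It then converges only linearly, with error $\sqrt{p^T/m}$, until round $K$. From then on, each further $K$ rounds turn an error $e$ into $e^2/m$.

## 5 Numerical Values

Table 1 evaluates the formula of Theorem 2 at the loss rates used by Wen, Liu, and Xu. These are computed values, not experiments.

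| Optimal order $2^{1/h}$ | $p=5\%$ | $p=20\%$ | $p=40\%$ |
|---|---|---|---|
| $m=2$ | 1.93 | 1.74 | 1.52 |
| $m=8$ | 1.67 | 1.38 | 1.23 |
| $m=1000$ | 1.26 | 1.14 | 1.08 |

Table 1: Best possible convergence order with one packet per client per round. Without losses the order is 2.

## 6 Conclusions

For smooth, strongly convex losses with Lipschitz Hessians, the depth of the loss pattern governs the local speed of distributed optimization. Superlinear convergence survives every independent loss rate below one, but each doubling of the digits costs about $\ln m/\ln(1/p)$ packet slots, and no coding removes this cost.

Our lower bounds are worst-case over the class, so analytic losses such as the logistic loss may allow faster protocols. The sharp dependence on $d$ for short packets also remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1(a)

*Proof of Lemma 1.* Taylor's theorem bounds the unrounded residual by $\|y-w^*\|^2$. Rounding adds at most $\xi/2+r\xi/2\le\xi$. The left side of (3) is the gradient of an $m$-strongly convex function. Since $\sum_j\nabla f_j(w^*)=0$, its value at $w^*$ is $\sum_{j\ne v}\rho_j$. This gives the second claim. ∎

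*Proof of Theorem 1(a).* We use

$$(x+2\xi)^2+\xi\le x^2+2\xi\qquad(0\le x,\xi\le1/8)\tag{5}$$

and induct on time. The table at $(v,T)$ holds exactly the models formed at the states $(j,s_j)$.

If $\ell=\ell(v,T)$ is zero, then $w_v=0$ and the error is at most $r$. Otherwise every stored model was formed at depth at least $\ell-1$. Lemma 1 and (5), with $x=r^{2^{\ell-1}}$, give the error bound.

All expansion points lie within $3/8$ of $w^*$. Hence the entries of $A$ and $b$ are at most $\kappa+G$ in absolute value, which gives the bit count. ∎

## Appendix B: The Lower Bound

We allow dummy states $(v,-1)$, which emit nothing and which no state precedes. A *blocking chain* of length $D$ and width $N$ consists of states $(v_0,t_0),\dots,(v_D,t_D)$ and a set $J$ of $N$ clients such that:

- $-1\le t_0\le\dots\le t_{D-1}<t_D=T$, and $v_0,\dots,v_{D-1}$ are clients;
- $v_{k-1}\ne v_k$ and $(v_{k-1},t_{k-1}+1)\not\preceq(v_k,t_k)$ for $1\le k\le D$;
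- $v_0\notin J$, and $(j,0)\not\preceq(v_0,t_0)$ for all $j\in J$.

**Lemma 2.** *Let $B,T,D,\delta,\Gamma$ be as in Theorem 1(b), and let $1\le N\le m$. There is a distribution over instances such that, for every protocol and every pattern with a blocking chain of length $D$ and width $N$, the output at $(v_D,T)$ has error greater than*

$$m\Big(\frac{r\sqrt N}{m^2\Gamma^2}\Big)^{2^D}$$

*with probability at least $1-\delta$.*

Theorem 1(b) follows from this lemma. Following the minimizers in (2) backwards from $(v,T)$ gives a chain of length $\ell(v,T)$ with $J=\{j\}$ for some $j$. To lengthen a chain by one, prepend $(j,-1)$ and replace $J$ by any single client other than $j$. Repeating this gives length exactly $D$ and width $1$.

*Proof of Lemma 2.* We construct losses of one variable $x$. For $d>1$, add half the squared norm of the other coordinates.

**Step 1: the instance.** Put

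$$\beta=\frac\delta{8(D+1)},\qquad n=\frac{4BT(D+1)^2}{\delta^2},$$

so that $\Gamma=6(D+1)n/\beta^2$. Let $N_0=N$, and $N_k=1$ for $k\ge1$. Define amplitudes $A_k$ and widths $\lambda_k$ by

$$A_0=\frac r8,\qquad \lambda_{k+1}=\frac{A_k\sqrt{N_k}}{3mn}\quad(k\ge0),\qquad A_k=\frac{\beta^2\lambda_k^2}{2(D+1)}\quad(k\ge1).$$

Then $\lambda_1\ge r\sqrt N/(m\Gamma)$, and $\lambda_{k+1}=\lambda_k^2/(m\Gamma)$ for $k\ge1$. Hence

$$\frac{\lambda_{D+1}}2=\frac{m\Gamma}2\Big(\frac{\lambda_1}{m\Gamma}\Big)^{2^D}\ge m\Big(\frac{r\sqrt N}{m^2\Gamma^2}\Big)^{2^D}.\tag{6}$$

Let $\psi:\mathbb R\to[0,1]$ be a piecewise quadratic $C^1$ function that vanishes outside $[0,1]$ and equals $1$ on $[\beta,1-\beta]$. It can be chosen with $|\psi'|\le2/\beta$ and $\operatorname{Lip}(\psi')\le4/\beta^2$.

Draw *shares* $X_{i,0}$ and $X_{i,k}(c)$, for $1\le k\le D$ and $c\in\mathbb Z$, uniformly from $[-1,1]$. Draw offsets $\theta_k$ uniformly from $[0,1]$. All these variables are independent. Define

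$$f_i'(x)=2x-A_0X_{i,0}-\sum_{k=1}^DA_k\sum_{c\in\mathbb Z}X_{i,k}(c)\,\psi\Big(\frac x{\lambda_k}-\theta_k-c\Big).$$

Thus scale $k$ divides the line into cells of width $\lambda_k$, and each client holds one share per cell.

Bumps of the same scale do not overlap, so

$$\operatorname{Lip}(f_i'')\le\sum_{k\ge1}\frac{4A_k}{\beta^2\lambda_k^2}\le2,\qquad |f_i''-2|\le\sum_{k\ge1}\frac{2A_k}{\beta\lambda_k}\le\beta\lambda_1\le1 .$$

Also $|f_i'(x)-2x|\le\sum_kA_k\le2A_0=r/4$. This gives $|w^*|\le r/8$ and $|f_i'(w^*)|\le r/2$. Both assumptions hold.

**Step 2: each scale points to a cell of the next.** Let $F_k$ be the average of the $f_i'$ with only the scales below $k$ kept, and let $x_k$ be its root. Then $1\le F_k'\le3$, $|x_{k+1}-x_k|\le A_k$, and $x_{D+1}=w^*$.

For $k\ge1$, let $c_k$ be the cell of scale $k$ that contains $x_k$. We regard scale $0$ as a single cell $c_0$. For $k\ge1$, the functions $F_k$ and $F_{k+1}$ agree at the endpoints of $c_k$, so $x_{k+1}$ lies in that cell too. Therefore $x_{k+1}$ depends on the shares of scale $k$ only through those in $c_k$.

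Call scale $k\ge1$ *good* if $x_k$ is at least $2\beta\lambda_k$ from both endpoints of $c_k$. Scale $0$ is always good. Goodness of scale $k$ depends only on $\theta_k$ and the lower scales. It fails with probability at most $4\beta$, because $\theta_k$ is independent of $x_k$.

At a good scale $k\ge1$, the point $x_{k+1}$ lies where $\psi=1$, since $A_k\le\beta\lambda_k$. So at every good scale, including $k=0$,

$$F_k(x_{k+1})=\frac{A_k}m\sum_iX_{i,k}(c_k).$$

Confining $x_{k+1}$ to an interval of length $\lambda_{k+1}$ confines this sum of shares to an interval of length $3m\lambda_{k+1}/A_k=\sqrt{N_k}/n$.

A sum of $N_k$ independent uniform variables on $[-1,1]$ has density at most $1/\sqrt{N_k}$. This follows from the theorem of Ball (1986) that hyperplane sections of a unit cube have volume at most $\sqrt2$. We obtain:

**(P)** *Suppose scale $k$ is good. If $N_k$ of the shares in $c_k$ are resampled independently, then $x_{k+1}$ falls in any given interval of length $\lambda_{k+1}$ with probability at most $1/n$.*

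**Step 3: what the nodes know.** Fix the protocol's randomness, the pattern and the chain. Put $J_0=J$ and $J_k=\{v_{k-1}\}$ for $k\ge1$. Consecutive sets $J_k$ are disjoint, and $v_k\notin J_k$. Define:

- $U_k$: all shares of the clients in $J_k$ at scales $k$ and above;
- $S_k$: the shares of the clients in $J_k$ in the cell $c_k$;
- $M_k$: the packets emitted from the states $(v_{k-1},0),\dots,(v_{k-1},t_{k-1})$, with $M_0$ empty;
- $W_k$: the string $M_k$ together with all variables of the construction except $U_k$.

Each $M_k$ has at most $BT$ bits. By the chain conditions, $J_k$ influences the state $(v_k,t_k)$ only through $M_k$. That state is therefore a function of $W_k$. In particular, $W_k$ determines $M_{k+1}$ when $k<D$, and $W_D$ determines the output.

Let $\Delta_k$ be the expected total variation distance between the uniform law and the law of $S_k$ given $W_k$. Clearly $\Delta_0=0$. We claim that

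$$\Delta_k\le\Delta_{k-1}+4\beta+\sqrt{BT/n}.\tag{7}$$

**Step 4: proof of (7).** Let $Y$ consist of all variables except $U_{k-1}$ and $U_k$, and let $M=(M_{k-1},M_k)$.

Each packet of $M_k$ is a function of $Y$, $U_k$ and earlier packets of $M_{k-1}$. Since the times $t_k$ are nondecreasing, each packet of $M_{k-1}$ is a function of $Y$, $U_{k-1}$ and earlier packets of $M_k$. Given $Y$, the string $M$ is thus the transcript of a deterministic two-party protocol with independent inputs. The inputs producing a given transcript form a rectangle, so $U_{k-1}$ and $U_k$ are independent given $(Y,M)$.

Let $\tau_c(Y,M)$ be the total variation distance from uniform of $X_{v_{k-1},k}(c)$ given $(Y,M)$. The variable $W_k$ carries the same information as $(Y,U_{k-1},M)$, and it determines $c_k$. By the conditional independence,

$$\Delta_k=\mathbb E\,\tau_{c_k}(Y,M).$$

The shares are independent given $Y$. Pinsker's inequality and the superadditivity of mutual information for independent variables give

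$$\sum_c\mathbb E\,\tau_c^2\le\frac12\sum_cI\big(X_{v_{k-1},k}(c);M\mid Y\big)\le\frac12\cdot2BT\ln2\le BT.\tag{8}$$

By Step 2, $c_k$ is a function of $(Y,S_{k-1})$. The pair $(Y,M)$ is a function of $W_{k-1}$. Replacing $S_{k-1}$ in $c_k$ by an independent uniform copy therefore changes $\mathbb E\,\tau_{c_k}$ by at most $\Delta_{k-1}$. Call the resulting cell $c'$.

Whether scale $k-1$ is good is determined by $Y$. When it is good, (P) gives $\Pr(c'=c\mid Y,M)\le1/n$ for every $c$. By Jensen's inequality and (8),

$$\mathbb E\,\tau_{c'}\le4\beta+\Big(\frac1n\sum_c\mathbb E\,\tau_c^2\Big)^{1/2}\le4\beta+\sqrt{BT/n}.$$

This proves (7).

**Step 5: conclusion.** The output $\hat w$ is a function of $W_D$, and $w^*$ is a function of $(W_D,S_D)$. Replace $S_D$ by an independent copy and apply (P):

$$\Pr\Big(|\hat w-w^*|\le\frac{\lambda_{D+1}}2\Big)\le\Delta_D+4\beta+\frac1n\le(D+1)\Big(4\beta+\sqrt{BT/n}\Big)=\delta .$$

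Together with (6), this proves the lemma. ∎

## Appendix C: Proofs of Theorem 2 and the Corollaries

**Growth of the depth.** After a round, let $a_i$ be the depth of the latest state of client $i$ that has reached the server, or $-1$ if there is none. The server has depth $k=1+\min_ia_i$, and client $i$ has depth $1+\min_{j\ne i}a_j$. Call $i$ *pending* if $a_i=k-1$. The following two cases show by induction that every $a_i$ lies in $\{k-1,k\}$.

- *At least two clients are pending.* All clients have depth $k$, so a pending client stops being pending when it is heard. If all of them are heard in this round, the server moves to depth $k+1$ with $m$ clients pending.
- *Exactly one client is pending.* It has depth $k+1$ and the others have depth $k$. When it is heard, the server moves to depth $k+1$ with $m-1$ clients pending.

A depth level that starts with $u$ pending clients thus lasts for the maximum of $u$ independent geometric times, which has mean $H_u$. The next level starts with $m-1$ pending clients with probability $\pi_u$, and with $m$ otherwise.

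Since $\pi_m>0$, this two-state chain has a unique stationary law, with mass $\pi_m/(\pi_m+1-\pi_{m-1})$ on $m-1$. By the strong law of large numbers for Markov renewal processes, the server's depth after $T$ rounds is $(1+o(1))T/h$ almost surely.

A geometric time is the ceiling of an exponential time of rate $\ln(1/p)$. The maximum of $u$ standard exponentials has mean $\sum_{i\le u}1/i\in[\ln(u+1),1+\ln u]$. These two facts give the stated bounds on $H_{m-1}$ and $H_m$. The number $h$ is an average of the two with positive weight on $H_{m-1}$.

**Lower bound.** Write $Q=\log_2\log_2(1/\varepsilon)$ and fix $\eta\in(0,1)$. Take $T=\lfloor(1-\eta)hQ\rfloor$ and $D=\lceil(1-\eta/2)Q\rceil$. With probability tending to one, the depth after $T$ rounds is at most $D$.

Apply Theorem 1(b) with $2T$ steps and $\delta=1/4$. We have

$$2^D\log_2(m^2\Gamma^2/r)\le(\log_2(1/\varepsilon))^{1-\eta/2+o(1)},$$

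so the lower bound on the error exceeds $\varepsilon$. The success probability, averaged over the hard instances, is at most $1/4+o(1)$.

**Upper bound.** Because $B\ge\log_2(1/\varepsilon)$, one packet holds a model of precision $\xi=\varepsilon^\alpha$ for some fixed $\alpha\in(0,1)$ and all small $\varepsilon$. After $(1+\eta)hQ$ rounds the depth is at least $Q$ with probability tending to one. By Theorem 1(a), the error is then at most $3\varepsilon^\alpha$.

Finish with ordinary Newton steps at the server, using models of precision $\varepsilon/4$ and retransmitting each packet until it arrives. By Lemma 1 and (5), a bounded number of steps reaches error $\varepsilon$. Each step needs a bounded number of packets per client. The expected number of extra rounds is therefore bounded as $\varepsilon\to0$. This proves Theorem 2. ∎

*Proof of Corollary 1.* Repeating one packet $c$ times gives loss probability $p^c$, which proves the upper bound. For the lower bound, deliver all $c$ packets whenever at least one arrives. This only helps the protocol, since the server can simulate the remaining losses. The result is a PS network with $cB$-bit packets and loss probability $p^c$. ∎

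*Proof of Corollary 2.* The lower bound is the argument above with $1/\gamma$ in place of $h$. The upper bound is Theorem 1(a) with $\xi=\varepsilon/4$.

On a fixed graph, $s_j=t-\operatorname{dist}(j,v)$, so induction gives $\ell(v,t)\ge\lfloor t/\Delta\rfloor$. Alternating in (2) between two clients at distance $\Delta$ gives $\ell(v,t)\le\lfloor t/\Delta\rfloor+1$. ∎

## Appendix D: Proof of Theorem 3

### Lower bound

Fix $\eta\in(0,1-s)$. Split the $T$ rounds into consecutive blocks $0,\dots,D$, ending at rounds $T_0<\dots<T_D=T$. Give blocks $1,\dots,D$ length $\lfloor(1-\eta/D)K\rfloor$. Block $0$ then has length at most $(s+\eta+o(1))K$.

The number of clients that are silent throughout a block of length $\sigma$ is $\mathrm{Bin}(m,p^\sigma)$. With probability tending to one, each block $k\ge1$ has at least two silent clients, and block $0$ has more than $N$, for a deterministic $N=m^{1-s-\eta-o(1)}$.

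Set $v_D=0$. For $k=D,\dots,1$, choose $v_{k-1}\ne v_k$ silent in block $k$. Let $J$ consist of $N$ clients other than $v_0$ that are silent in block $0$. With $t_k=2T_k$, this is a blocking chain.

Apply Lemma 2 with $\delta=1/\ln m$, so that $\Gamma=m^{o(1)}$. The error exceeds $m^{1-2^{D-1}(3+s+\eta)-o(1)}$ with probability tending to one. Choosing $\eta$ small proves (b).

### Upper bound

Take the finest precision that fits in $B$ bits, so that $\xi=m^{-\omega(1)}$. Let $\rho_i^t$ be the residual, as in Lemma 1, of the model stored after round $t$. Define

$$e_{-1}=1,\qquad e_t=\|u^t-w^*\|\quad(0\le t\le K),\qquad e_t=\frac1m\sum_i\|\rho_i^t\|\quad(t>K).$$

By Lemma 1, $e_t$ bounds the error of every node after round $t$. A model sent in round $t$ has residual at most $e_{t-1}^2+\xi$. A placeholder has residual at most $2r$, and we treat it as sent in round $0$. By induction $e_t\le2r$ for all $t\ge0$, so the bit count of Theorem 1(a) still applies.

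**Step 1: staleness.** Put $\Lambda=\ln^3m$. We work on the event that, for all $0\le\sigma\le t\le T$, at most $\Lambda mp^\sigma$ clients are silent in all of the rounds $t-\sigma+1,\dots,t$. By Markov's inequality, this event has probability at least $1-(T+1)^2/\Lambda\to1$.

Let $K_1=(1+o(1))K$ be the least integer with $\Lambda mp^{K_1}<1$. On our event no client is silent for $K_1$ consecutive rounds. Hence, for $\nu=1,2$,

$$\frac1m\sum_i\|\rho_i^t\|^\nu\le\Lambda\sum_{\sigma=0}^{\min(t,K_1-1)}p^\sigma\,(e_{t-\sigma-1}^2+\xi)^\nu.\tag{9}$$

**Step 2: rounds $t\le K$.** Every summand of (4) has a matrix that is at least $I/2$. This is clear if the packet is lost, or if the old model is a placeholder. Otherwise the matrix is $\hat A_{\rm new}+\frac pq(\hat A_{\rm new}-\hat A_{\rm old})$, and $\|\hat A_{\rm new}-\hat A_{\rm old}\|\le4r+\xi\le5q/16$.

Projection does not increase the error, so $e_t\le2\|\widehat G^t(w^*)\|$. Writing $\tilde\rho_i^t$ for the residuals of the fresh models,

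$$\widehat G^t(w^*)=\frac1m\sum_i\tilde\rho_i^t+Z_t,\qquad Z_t=\frac1m\sum_i\Big(\frac{\mathbb I_{i,t}}q-1\Big)\big(\tilde\rho_i^t-\rho_i^{t-1}\big).$$

Given the past, $\|Z_t\|^2$ has mean $\frac p{qm^2}\sum_i\|\tilde\rho_i^t-\rho_i^{t-1}\|^2$. With probability at least $1-T/\Lambda$, it is at most $\Lambda$ times this mean in every round. Assume this too. Then (9) gives, for a constant $C=C(p)$,

$$e_t\le2e_{t-1}^2+2\xi+\frac{C\Lambda}{\sqrt m}\Big(\sum_{\sigma=0}^tp^\sigma(e_{t-\sigma-1}^2+\xi)^2\Big)^{1/2}.\tag{10}$$

We use (10) twice. First, all $e_u\le1$, so $e_t\le2e_{t-1}^2+O(\Lambda/\sqrt m)$. Apply (5) to the sequence $2e_t$, which starts at no more than $1/8$. This yields $e_t=O(\Lambda/\sqrt m)$ for $t_*\le t\le K$, where $t_*=\lceil\log_2\ln m\rceil$.

Since $p^{-t_*}=m^{o(1)}$ and $p^u\ge1/m$ for $u\le K$, it follows that

$$e_u^2+\xi\le m^{o(1)}p^u\qquad(-1\le u\le K).\tag{11}$$

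Second, by (11) the sum in (10) is at most $m^{o(1)}p^t$. For $t>t_*$ we also have $e_{t-1}^2\le m^{-1+o(1)}$, and $1/m\le\sqrt{p^t/m}$. Therefore

$$e_t\le m^{o(1)}\sqrt{p^t/m}\qquad(t_*<t\le K).\tag{12}$$

This proves (a) for $D=0$.

**Step 3: rounds $t>K$.** Put $\chi=\xi p^{-T}=m^{-\omega(1)}$ and $P_u=p^{-u}e_u^2$. Let $R_t$ be the maximum of $\chi$ and of the values $P_u$ with $\max(-1,t-K_1)\le u<t$. With $\Lambda_1=2\Lambda K_1/p=m^{o(1)}$, inequality (9) gives

$$e_t\le\Lambda_1p^tR_t,\qquad\text{and so}\qquad P_t\le\Lambda_1^2p^tR_t^2.\tag{13}$$

By (11), $R_{\lfloor K\rfloor+1}\le m^{o(1)}$. Since $p^t\le1/m$, induction with (13) shows that $P_t\le R_t$, so $R_t$ is nonincreasing. It also shows that $P_t\le m^{-1+o(1)}$. Together with (12),

$$P_u\le m^{-1+o(1)}\qquad(t_*<u\le T).\tag{14}$$

Set $E_t=p^tR_t$. Monotonicity and (13) give $R_{t+K_1}\le\max(\chi,\Lambda_1^2p^tR_t^2)$. Since $p^{K_1}\le1/m$,

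$$E_{t+K_1}\le\chi+\Lambda_1^2E_t^2/m.\tag{15}$$

Start at $t=T-(D-1)K_1=(1+s+o(1))K$. Here $t-K_1>t_*$, so (14) gives $E_t\le m^{-(2+s)+o(1)}$. Each application of (15) turns an exponent $x$ into $2x+1$. After $D-1$ applications the exponent is $2^{D-1}(3+s)-1=a$. By (13), $e_T\le m^{-a+o(1)}$. ∎
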